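# A Short Proof of a Corrected Chi-Squared Approximation for Modalities in Multimodal Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Wu and Li (2026) assess a modality in a high-dimensional generalized linear model through a deviance computed after screening and partial penalization. Their main theorem states that this deviance is approximately non-central chi-squared. We show that the theorem is false under its stated conditions: in a Gaussian linear model, the resulting test can reject a true null hypothesis with probability tending to one. We give a short, self-contained proof of a corrected theorem with the same statistic, the same non-central law and the same growth rates. The correction consists of an explicit error term for the penalty and a mild condition on the screening threshold, and neither can be omitted. The proof treats the square root of the deviance as the distance from the score to an affine subspace. On that scale, an elementary bound on the Hessian is enough.

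## 1 Introduction

Studies in neuroimaging and genomics often record several blocks of variables, called modalities, on each subject. A basic question is whether one block carries information about the outcome beyond the others. Jin, Wu and Li (2026), hereafter JWL, measure this information by an expected relative entropy. They estimate it by screening the variables as in Fan and Song (2010) and then comparing two penalized fits. Their main result, Theorem 2, approximates the law of the estimator by a non-central chi-squared distribution. Their p-values and confidence intervals rest on it.

Chi-squared approximations in growing dimension have a long history. Portnoy (1988) treated exponential families, and Chardon, Pathak and Zhivotovskiy (2026) located the dimension boundary for null logistic regression with Gaussian design. Spokoiny (2012) and Andresen and Spokoiny (2014) obtained finite-sample likelihood expansions. Spokoiny and Zhilova (2015) combined an expansion of the square root of the likelihood ratio with a Gaussian approximation for the norm of the score. These results concern models chosen in advance. For penalized fits, Fan and Peng (2004), Shi et al. (2019), Jacobson (2024) and Ham, Yu and Jacobson (2026) derived chi-squared limits from oracle properties, which require the nonzero nuisance coefficients to be large. JWL adapt the argument of Shi et al. without that requirement.

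In this article, we show that JWL's theorem cannot be proved at its stated strength, because it is false. Our counterexample uses the sensitivity of sparse estimators to small coefficients, a phenomenon described by Leeb and Pötscher (2008). We then prove a corrected theorem. It recovers JWL's conclusion whenever an explicit penalty term vanishes, and it needs no variable selection consistency.

The proof has three parts. The screened set is nonrandom with high probability. On that set, the root deviance is nearly a Euclidean distance. The penalty changes each log-likelihood by at most a constant times a squared gradient. A single inequality for concave functions drives all three parts. We need no restricted strong convexity, third derivatives, matrix concentration, empirical process bounds or central limit theorem over convex sets, and we use no result of JWL or of Fan and Song.

Several ideas are borrowed. Working with the root deviance and the norm of the score is the scheme of Spokoiny and Zhilova (2015). Localization by convexity is classical; see Hjort and Pollard (1993). Zhao, Witten and Shojaie (2021) justified inference after the lasso by showing that the selected set is asymptotically nonrandom. Our argument that most thresholds have this property is akin to the randomized rounding of Impagliazzo et al. (2022).

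Section 2 recalls the model and the estimator. Section 3 states the corrected theorem and the counterexamples, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Expected Relative Entropy

### 2.1 Model Setup

The covariate vector $x\in\mathbb R^p$ is divided into modalities, and we test the $m$-th. Given $x$, the response has the canonical exponential family density
$$p(y\mid x)=\exp\{y\eta-b(\eta)+c(y)\},\qquad \eta=x^T\beta^*.$$
The cumulant function $b:\mathbb R\to\mathbb R$ is fixed and twice continuously differentiable, with $b''>0$. The dimension, the law of $x$ and $\beta^*$ may depend on $n$. Let $\mathcal M$ be the support of $\beta^*$, and let $\beta_m^*$ be its $m$-th block.

The expected relative entropy $H_m$ is twice the mean Kullback–Leibler divergence between this model and a working model without the $m$-th modality. Only its estimator enters the results below.

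### 2.2 Estimation of the Expected Relative Entropy

Let $(Y_i,X_i)$, $i\le n$, be independent copies of $(y,x)$, and let $\mathbb P_n$ denote the sample average. With $\tilde x_j=(1,x_j)^T$, the marginal log-likelihoods are
$$F_j(\theta)=\mathbb P_n\{y\,\tilde x_j^T\theta-b(\tilde x_j^T\theta)\},\qquad \theta\in\mathbb R^2 .$$
Let $\theta_j$ maximize $EF_j$, and let $\beta_j^M$ be its slope. Let $\hat\beta_j^M$ be the slope of the maximizer of $F_j$. Screening retains the set $\tilde{\mathcal M}=\{j:|\hat\beta_j^M|\ge\gamma_n\}$, of size $\tilde s$. Its part in the $m$-th modality is $\tilde{\mathcal M}_m$, of size $\tilde s_m$.

Write $\log L_n(\beta)=\sum_i\{Y_iX_i^T\beta-b(X_i^T\beta)\}$, and consider the criterion
$$-n^{-1}\log L_n(\beta)+\sum_{j\in\tilde{\mathcal M}\setminus\tilde{\mathcal M}_m}p_\lambda(|\beta_j|).$$
The full fit $\hat\beta$ minimizes it over vectors supported on $\tilde{\mathcal M}$, with $\lambda=\lambda_1$. The reduced fit $\hat\beta_0$ minimizes it over vectors supported on $\tilde{\mathcal M}\setminus\tilde{\mathcal M}_m$, with $\lambda=\lambda_2$. The estimator is defined by
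$$n\hat H_m=2\{\log L_n(\hat\beta)-\log L_n(\hat\beta_0)\}.$$

Our theorem uses only two properties of the penalty: $p_\lambda$ is $\lambda$-Lipschitz, and it is constant on $[a_0\lambda,\infty)$ for a fixed $a_0$. Every folded-concave penalty admitted by JWL has them. The SCAD penalty (Fan and Li, 2001), which JWL use, is also nondecreasing and equals $\lambda t$ on $[0,\lambda]$.

## 3 Theoretical Results

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,C$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one. JWL's conditions, in their numbering, are as follows.

**Condition 1.** $P(|v^Tx|>t)\le e^{-ct^2}$ for all unit vectors $v$ and all $t>0$. The eigenvalues of $\mathrm{Var}(x)$ lie in $[c,C]$.

**Condition 2.** $E\{e^{b(\eta+c)}+e^{b(\eta-c)}-2e^{b(\eta)}\}\le C$.

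**Condition 3.** $\log p=O(n^a)$ and $\gamma_n=c_0n^{-\kappa}$, where $0<a<1$, $c_0>0$ and $0<\kappa<(1-a)/2$.

**Condition 4.** Each $-\nabla^2EF_j$ is positive definite at $\theta_j$ and finite on $\mathcal B=[-C,C]^2$.

**Condition 5.** $EF_j(\theta_j)-EF_j(\theta)\ge c\|\theta-\theta_j\|^2$ for all $j$ and all $\theta\in\mathcal B$.

**Condition 6.** $b''$ is Lipschitz on $\mathbb R$.

**Condition 7.** For some $0<q<1/2-\kappa$, $E\{b(\tilde x_j^T\theta)I(|x_j|>Cn^q)\}=o(1/n)$, uniformly over $\theta\in\mathcal B$ near $\theta_j$.

**Condition 8.** $|\beta_j^M|\ge c_*n^{-\kappa}$ for all $j\in\mathcal M$, where $c_*>0$.

**Condition 9.** $c<\mathrm{Var}(\eta)<C$ and $E\,b''(\eta)^4<\infty$.

**Condition 10.** $\lambda_i=c_i\sqrt{(\log\tilde s)/n}$ for $i=1,2$, where $c_1,c_2$ are constants.

**Condition 11.** $\|\beta_m^*\|=O(n^{\kappa-1/2})$.

**Condition 12.** Uniformly over $j$ and over $\beta$ in a shrinking neighborhood of $\beta^*$, the largest eigenvalues of $\mathbb P_n\{|x_j|b'''(x^T\beta)xx^T\}$ and $E\{b''(x^T\beta)xx^T\}$ are $O_P(1)$.

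**Condition 13.** $\kappa<1/6$.

JWL print the difference in Condition 5 in the opposite order. No model satisfies that version, since $\theta_j$ is a maximizer, so we use the order of Fan and Song (2010), from whom the condition is taken. JWL require $c_1,c_2>0$. We also allow $c_1=c_2=0$, which gives the unpenalized refit.

Let $\Omega_{mm}$ be the $\tilde{\mathcal M}_m$ block of $[E\{b''(\eta)x_{\tilde{\mathcal M}}x_{\tilde{\mathcal M}}^T\}]^{-1}$, and put
$$\Gamma_n=n\,\beta_{\tilde{\mathcal M}_m}^{*T}\Omega_{mm}^{-1}\beta^*_{\tilde{\mathcal M}_m},\qquad 
\mathcal K_n=\sup_t\big|P(n\hat H_m\le t)-P(\chi^2_{\tilde s_m,\Gamma_n}\le t)\big|.$$
The chi-squared law is evaluated at the realized $\tilde s_m$ and $\Gamma_n$. Theorem 2 of JWL asserts that Conditions 1–13 imply $\mathcal K_n=o_P(1)$.

We add one condition, which concerns the choice of threshold.

**Condition 14.** $c_0\le c_*$, and $\big||\beta_j^M|-\gamma_n\big|\ge n^{\epsilon-1/2}$ for all $j$ and some fixed $\epsilon\in(0,1/2-3\kappa)$.

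The first part places the threshold at or below the signal level, as is usual for sure screening. The second part excludes very few thresholds, as the next result shows. We allow $c_0$ to vary with $n$ in a fixed interval $[c',c_*]$, where $c'>0$.

**Proposition 1.** *Assume Conditions 1, 3, 5, 6, 8, 9 and 13, and let $S=\{j:|\beta_j^M|\ge\gamma_n\}$.*

*(a) The values $c_0\in[c',c_*]$ that violate Condition 14 form a set of Lebesgue measure $O(n^{3\kappa+\epsilon-1/2})=o(1)$.*

*(b) Under Condition 14, $\mathcal M\subset S$, $|S|=O(n^{2\kappa})$ and $P(\tilde{\mathcal M}=S)\to1$.*

Call a variable *weak* if it lies outside the $m$-th modality and $|\beta_j^*|\le n^{\kappa-1/2}\log n$. Zero coefficients are included. Let $\tilde w$ be the number of weak variables in $\tilde{\mathcal M}$, and define
$$\tau_n=\frac{\tilde w\,n\max(\lambda_1,\lambda_2)^2}{\sqrt{\tilde s_m+\Gamma_n}},$$
with $0/0=0$. Up to constants, the numerator bounds the effect of shrinkage, and the denominator is the standard deviation of the chi-squared law.

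**Theorem 1.** *Assume Conditions 1, 3, 5, 6, 8–11, 13 and 14. Let $\hat\beta$ and $\hat\beta_0$ be any local or global minimizers. Then*
$$\mathcal K_n\le C\tau_n^{2/5}+o_P(1).$$
*In particular, $\mathcal K_n=o_P(1)$ in each of the following cases:*

*(i) $\lambda_1=\lambda_2=0$;*

*(ii) $\tilde w=0$ with high probability;*

*(iii) $\tilde w\log\tilde s=o_P(\sqrt{\tilde s_m+\Gamma_n})$.*

Conditions 2, 4, 7 and 12 are not used. Any number of the screened variables in the tested modality may be false positives. Cases (i) and (iii) also allow false positives and arbitrarily small coefficients in the other modalities.

The next result shows that neither correction can be dropped.

**Proposition 2.** *Fix any $\kappa\in(0,1/6)$ and any $c_0,c_1,c_2>0$. Use the SCAD penalty and global minimizers.*

*(a) There is a sequence of Gaussian linear models satisfying Conditions 1–14, with $\beta_m^*=0$, in which $P(\tilde s_m=1)\to1$ and $n\hat H_m\to\infty$ in probability. Hence $\mathcal K_n\to1$ in probability.*

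*(b) There is a sequence of Gaussian linear models satisfying Conditions 1–13, with $c_0<c_*$ and $\tau_n=0$, in which $\mathcal K_n$ is not $o_P(1)$.*

Each part contradicts Theorem 2 of JWL. The error behind part (a) is in their second supporting lemma, which discards $n^{-1/2}\nabla\log L_n(\hat\beta)$. The penalized coordinates of that vector can be of order $\sqrt n\lambda_1\asymp\sqrt{\log\tilde s}$. Part (b) arises because their proof treats the screened set as fixed.

When all weak coefficients are exactly zero, a strong enough penalty removes them, however many there are. This is the oracle regime of Shi et al. (2019), and our method covers it too.

**Proposition 3.** *In the setting of Theorem 1, use the SCAD penalty and global minimizers. Suppose that every weak coefficient is zero, $|S|\to\infty$, $n\|\beta_m^*\|^2=O(\log|S|)$, and $c_1,c_2$ are sufficiently large. Then $\mathcal K_n=o_P(1)$, provided $\Omega_{mm}$ is computed from $\tilde{\mathcal M}_m\cup\mathcal M$ in place of $\tilde{\mathcal M}$.*

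Under the null hypothesis, both versions of $\Gamma_n$ are zero. JWL's p-value is therefore valid in this regime.

## 4 Discussion

The quantity $n^{3\kappa-1/2}$ governs three errors: the measure of the bad thresholds, the geometric error in the root deviance, and the error of the normal approximation. Thus Condition 13 is what each step needs. In particular, drawing $c_0$ uniformly from $[c',c_*]$ and refitting without a penalty gives the chi-squared approximation, conditionally on $c_0$, with no model assumption beyond JWL's. With a penalty, some control of the weak variables is necessary.

Our results concern the law of $n\hat H_m$, so inverting them gives intervals for the non-centrality parameter. We neither use nor verify JWL's consistency theorem or their comparison of $\Gamma_n$ with $nH_m$. Tuning by BIC is also not covered.

# Supplementary Materials

## S1 Proofs

Throughout, $e=y-b'(\eta)$. Lemmas 1–4 are in Section S2. Lemma 4 is needed only for Propositions 2 and 3.

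### S1.1 Proof of Proposition 1

Define $\alpha$ by $b'(\alpha)=Ey$, and put $\theta_0=(\alpha,0)^T$. We first check that $\theta_0,\theta_1,\dots,\theta_p$ lie in a fixed disc. For $j\ge1$, Condition 5 at $\theta=0$ and concavity give
$$c\|\theta_j\|^2\le\|\nabla EF_j(0)\|\,\|\theta_j\|\le C\|\theta_j\|.$$
For $\alpha$, use the identity $E\{b'(\alpha)-b'(\eta)\}_+=E\{b'(\eta)-b'(\alpha)\}_+$. Suppose $\alpha\to\infty$ along a subsequence. The left side stays away from zero, because $\eta$ is tight and $b'$ is strictly increasing. The right side is at most $E\{|b'(\eta)-b'(0)|I(\eta>\alpha)\}$, which tends to zero by Lemma 2(a). This is a contradiction, and the case $\alpha\to-\infty$ is symmetric. By Lemma 2(c), we may therefore apply Lemma 1 to every $EF_j$ and $F_j$ around these points, with any fixed radius.

(a) Let $g=\mathrm{Cov}(x,y)$. Then $\|g\|^2=\mathrm{Cov}(g^Tx,y)\le C\|g\|$, so $\|g\|\le C$. Since $\nabla EF_j(\theta_0)=(0,g_j)^T$, Lemma 1 gives
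$$|\beta_j^M|\le C|g_j|,\qquad\text{and so}\qquad\sum_j(\beta_j^M)^2\le C. \tag{S1}$$
A violating $c_0$ lies within $n^{\kappa+\epsilon-1/2}$ of some $n^\kappa|\beta_j^M|$. For large $n$, this $j$ has $|\beta_j^M|\ge c'n^{-\kappa}/2$. By (S1) there are $O(n^{2\kappa})$ such indices, which proves (a).

(b) Conditions 8 and 14 give $\mathcal M\subset S$, and (S1) gives $|S|=O(n^{2\kappa})$.

Next, $\nabla F_j(\theta_0)=\mathbb P_n\{(y-Ey)\tilde x_j\}$. Fix $0<\nu<(1-a)/2-\kappa$, and truncate $y-Ey$ at $\pm n^\nu$. By Lemma 2(a), this changes no observation with high probability, and it changes the means by $o(1/n)$. The truncated summands are sub-Gaussian with parameter $O(n^\nu)$. A union bound gives
$$\max_j\|\nabla F_j(\theta_0)-(0,g_j)^T\|=O_P(n^{\nu+(a-1)/2})=o_P(\gamma_n).$$
By Lemma 1, $|\hat\beta_j^M|\le C|g_j|+o_P(\gamma_n)$ uniformly over the indices with $|g_j|\le\gamma_n$. In view of (S1), there is thus a small constant $c_3$ such that, with high probability, no index with $|g_j|\le c_3\gamma_n$ belongs to $S$ or to $\tilde{\mathcal M}$.

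Only $O(n^{2\kappa})$ indices remain. For each of them, $\nabla F_j(\theta_j)$ is an average of independent centered vectors with bounded moments of every order. Rosenthal's inequality gives $E\|\nabla F_j(\theta_j)\|^q\le C_qn^{-q/2}$ for $q\ge2$. Take $q>2\kappa/\epsilon$. Markov's inequality and a union bound show that the largest of these gradients is $o_P(n^{\epsilon-1/2})$. By Lemma 1, so is the largest of the errors $|\hat\beta_j^M-\beta_j^M|$. Condition 14 then puts $|\hat\beta_j^M|$ and $|\beta_j^M|$ on the same side of $\gamma_n$. ∎

### S1.2 Proof of Theorem 1

By Proposition 1, we may replace $\tilde{\mathcal M}$ by the nonrandom set $S\supset\mathcal M$. Let $A$ be its part in the $m$-th modality, let $B=S\setminus A$, and let $N\subset B$ be its set of weak variables. Put
$$d=|S|=O(n^{2\kappa}),\quad k=|A|,\quad w=|N|,\quad \lambda=\max(\lambda_1,\lambda_2),\quad R=n^\kappa\log n.$$

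**Step 1: the Hessian.** By Lemma 2(b), the eigenvalues of $J=E\{b''(\eta)x_Sx_S^T\}$ lie in $[c,C]$. For $\beta$ supported on $S$, set
$$u=\sqrt n\,J^{1/2}(\beta-\beta^*)_S,\qquad L(u)=\log L_n(\beta),\qquad z=J^{-1/2}x_S.$$
The function $L$ is concave. Its score $W=\nabla L(0)=n^{-1/2}\sum_ie_iz_i$ has mean zero and covariance $I$, and
$$-\nabla^2L(u)=\mathbb P_n\{b''(\eta+z^Tu/\sqrt n)\,zz^T\}.$$
By Condition 6,
$$\delta:=\sup_{\|u\|\le R}\|\nabla^2L(u)+I\|\le\|\mathbb P_n\{b''(\eta)zz^T\}-I\|_F+\frac{CR}{\sqrt n}\max_i\|z_i\|\,\|\mathbb P_nzz^T\|.$$
Every entry of the two sample matrices has variance $O(1/n)$. Each matrix is therefore within $O_P(d/\sqrt n)$ of its mean in Frobenius norm. The first mean is $I$, and the second has bounded operator norm. The coordinates of $z$ are sub-Gaussian, so $\max_i\|z_i\|=O_P(\sqrt{d\log n})$. Hence
$$\delta R=O_P(n^{3\kappa-1/2}\log^3n)=o_P(1).$$
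With high probability, then, for all $\|u\|\le R$,
$$-\nabla^2L(u)\succeq I/2,\qquad \|\nabla L(u)-(W-u)\|\le\delta R. \tag{S2}$$

**Step 2: the root deviance is a distance.** For $G\subset S$, the vectors $\beta$ supported on $G$ form an affine subspace $V_G$ in the $u$ coordinates. Let $\nabla_G$ denote the gradient along $V_G$, and let $\pi_G$ be the orthogonal projection of $W$ onto $V_G$.

Suppose that $\sqrt n\|\beta^*_{S\setminus G}\|=o(R)$. This holds for $G=S$, and for $G=B$ by Condition 11. Since $E\|W\|^2=d$,
$$\|\pi_G\|\le\|W\|+\mathrm{dist}(0,V_G)=o_P(R).$$
The vector $W-\pi_G$ is normal to $V_G$, so (S2) gives $\|\nabla_GL(\pi_G)\|\le\delta R$. Apply Lemma 1 with center $\pi_G$, radius $R/2$ and $\mu=1/2$. With high probability, $L$ has a unique maximizer $u_G$ on $V_G$, and
$$\|u_G-\pi_G\|\le2\delta R. \tag{S3}$$

Let $D=2\{L(u_S)-L(u_B)\}$ be the unpenalized deviance. Since $\nabla L(u_S)=0$, Taylor's formula places $D$ between $(1-\delta)\|u_S-u_B\|^2$ and $(1+\delta)\|u_S-u_B\|^2$. Take square roots, and use (S3) and $\pi_S=W$. This gives
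$$\big|\sqrt D-\mathrm{dist}(W,V_B)\big|\le6\delta R=o_P(1). \tag{S4}$$

The subspace $V_B$ has codimension $k$, and
$$\mathrm{dist}(0,V_B)^2=\min_{v:\,v_A=-\beta_A^*}n\,v^TJv=n\,\beta_A^{*T}\{(J^{-1})_{AA}\}^{-1}\beta_A^*=\Gamma_n.$$
Thus $\mathrm{dist}(W,V_B)=\|QW+h\|$, where $Q$ is a nonrandom $k\times d$ matrix with orthonormal rows and $h$ is a nonrandom vector with $\|h\|^2=\Gamma_n$. Lemma 3(b) applies to the vectors $e_iQz_i$, by Lemma 2(a) and because $k^3=O(n^{6\kappa})=o(n)$. The density bound in Lemma 3(a) absorbs the error in (S4). Therefore
$$\sup_t|P(D\le t)-P(\chi^2_{k,\Gamma_n}\le t)|\to0. \tag{S5}$$
This also holds when $k=0$, as both variables then vanish.

**Step 3: the penalty.** Let $\bar\beta$ be either penalized fit, with image $\bar u\in V_G$, where $G=S$ or $G=B$. Perturbing one coordinate at a time shows that $|\partial_j\log L_n(\bar\beta)|\le n\lambda$ for $j\in G$. It also shows that this derivative is zero if $j$ is unpenalized or $|\bar\beta_j|>a_0\lambda$.

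The first bound gives $\|\nabla_GL(\bar u)\|\le C\lambda\sqrt{nd}=o(R)$. Lemma 1, now centered at $u_G$, yields
$$\|\bar u-u_G\|\le2\|\nabla_GL(\bar u)\|=o(R).$$
Consequently $\|\bar\beta-\beta^*\|+a_0\lambda=o_P(R/\sqrt n)$. Every $j\in B\setminus N$ has $|\beta_j^*|>R/\sqrt n$, so with high probability all these indices have $|\bar\beta_j|>a_0\lambda$. Only the $w$ weak coordinates can then contribute to the gradient, and $\|\nabla_GL(\bar u)\|\le C\lambda\sqrt{nw}$. By concavity,
$$0\le L(u_G)-L(\bar u)\le\|\nabla_GL(\bar u)\|\,\|u_G-\bar u\|\le Cwn\lambda^2 .$$
Hence $|n\hat H_m-D|\le Cwn\lambda^2$ with high probability.

If $k\ge1$, the theorem follows from this bound, (S5) and the interval bound in Lemma 3(a). If $k=0$, then either $\tau_n=\infty$ or $n\hat H_m=D=0$ with high probability. ∎

### S1.3 Proof of Proposition 2

In both examples, $b(t)=t^2/2$ and $a=1/2$. The vector $x$ will be centered Gaussian with covariance eigenvalues in $[c,C]$, and we will have $\beta_m^*=0$ and $\mathrm{Var}(\eta)\to1/4$. These facts give Conditions 1, 9 and 11. Condition 2 holds because $\mathrm{Var}(\eta)$ stays below $1/2$ for large $n$. Conditions 4, 5, 6 and 12 hold because $b''\equiv1$, and Condition 7 follows from Gaussian tails. Conditions 3, 10 and 13 hold by construction. It remains to check Conditions 8 and 14 where they are claimed.

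(a) Take integers $\ell\to\infty$ with $\ell\le\log n$, and put $t_n=(\log\ell)^{1/4}$. Let $\xi_1,\dots,\xi_\ell,\zeta_1,\zeta_2,e$ be independent standard normal variables, and set $f=\ell^{-1/2}\sum_j\xi_j$. Define
$$x=(f+\zeta_1,\ f+\zeta_1+\zeta_2,\ \xi_1,\dots,\xi_\ell)^T,\qquad y=\frac f2+\frac{t_n}{\sqrt n}\,x_2+e.$$
The tested modality is $\{1\}$, and $\beta_1^*=0$. The linear map $(\zeta,\xi)\mapsto x$ and its inverse have bounded norms, which gives the eigenvalue bounds.

The marginal slopes of $x_1$ and $x_2$ tend to $1/4$ and $1/6$. The other slopes equal $\{1/2+o(1)\}/\sqrt\ell$. All are of larger order than $n^{-\kappa}$. So Conditions 8 and 14 hold for large $n$, and $S$ contains every variable.

The only weak variable is $x_2$, and $\sqrt n\lambda_i=c_i\sqrt{\log(\ell+2)}\gg t_n$. By Lemma 4, with high probability both fits delete $x_2$. They are then the least squares fits on $(x_1,\xi)$ and on $\xi$.

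Write sample vectors in bold, and let $\Pi$ project $\mathbb R^n$ onto the orthogonal complement of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_\ell$. On the event just described, $n\hat H_m$ is the reduction in the residual sum of squares:
$$n\hat H_m=\frac{(\boldsymbol\zeta_1^T\Pi\mathbf Y)^2}{\|\Pi\boldsymbol\zeta_1\|^2}=\Big(\frac{t_n}{\sqrt n}\|\Pi\boldsymbol\zeta_1\|+U\Big)^2,\qquad 
U=\frac{\boldsymbol\zeta_1^T\Pi(\mathbf e+t_nn^{-1/2}\boldsymbol\zeta_2)}{\|\Pi\boldsymbol\zeta_1\|}.$$
Here $U\sim N(0,1+t_n^2/n)$ and $\|\Pi\boldsymbol\zeta_1\|^2\sim\chi^2_{n-\ell}$. Hence $n\hat H_m=\{t_n+O_P(1)\}^2\to\infty$, while the reference law is the central $\chi_1^2$.

(b) Let $\xi,\zeta_1,\zeta_2,e$ be independent standard normal variables, and define
$$x_1=2\gamma_n\xi+(1-4\gamma_n^2)^{1/2}\zeta_1,\qquad x_2=\xi+\zeta_2,\qquad x_3=\xi,\qquad y=x_3/2+e.$$
The tested modality is $\{1,2\}$. There is no weak variable, and $\Gamma_n=0$. The marginal slopes are $\gamma_n$, $1/4$ and $1/2$, so Condition 8 holds for any $c_*$ once $n$ is large.

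Since $(x_1,y)$ is Gaussian, $\hat\beta_1^M-\gamma_n$ has a continuous symmetric law, and it is $O_P(n^{-1/2})$. Therefore $\tilde s_m$ equals $1$ or $2$, each with probability tending to $1/2$. The distribution function of $n\hat H_m$ cannot be close to those of both $\chi_1^2$ and $\chi_2^2$. ∎

### S1.4 Proof of Proposition 3

Here $\beta_N^*=0$, so $S\setminus N=A\cup\mathcal M$. For large $c_1,c_2$, the hypotheses of Lemma 4 hold. With high probability, $n\hat H_m$ is then the unpenalized deviance for dropping $A$ from $A\cup\mathcal M$. Steps 1 and 2 of Section S1.2 use only that $S$ is nonrandom, contains $\mathcal M$ and has size $O(n^{2\kappa})$. Applying them to $A\cup\mathcal M$ proves the result. ∎

## S2 Supporting Lemmas and Their Proofs

**Lemma 1.** *Let $F$ be concave and twice continuously differentiable on a Euclidean affine space. Suppose $-\nabla^2F\succeq\mu I$, with $\mu>0$, on the ball of radius $\rho$ about $u_0$. Then, for every $u$,*
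$$\|\nabla F(u)-\nabla F(u_0)\|\ge\mu\min(\|u-u_0\|,\rho).$$
*If $\|\nabla F(u_0)\|<\mu\rho$, then $F$ has a unique maximizer, and it lies within $\|\nabla F(u_0)\|/\mu$ of $u_0$.*

*Proof.* Along any ray from $u_0$, the directional derivative has dropped by at least $\mu\min(t,\rho)$ at distance $t$. This gives the inequality. Under the last hypothesis, the derivative is negative beyond distance $\|\nabla F(u_0)\|/\mu$. So the maximum is attained within that distance, where $F$ is strictly concave. ∎

**Lemma 2.** *Assume Conditions 1, 3, 6 and 9.*

*(a) Each moment of $\eta$, $b'(\eta)$, $b''(\eta)$, $e$ and $y$ is bounded uniformly in $n$.*

*(b) The eigenvalues of $E\{b''(\eta)xx^T\}$ lie in $[c,C]$.*

*(c) For each fixed disc in $\mathbb R^2$, there is $\mu>0$ such that $-\nabla^2EF_j\succeq\mu I$ on the disc for all $j$. With high probability, the same holds for all $F_j$.*

*Proof.* (a) Conditions 1 and 9 give $\|\beta^*\|\le C$, so $\eta$ is sub-Gaussian. Condition 6 gives $b''(t)\le C(1+|t|)$ and $|b'(t)|\le C(1+t^2)$. For $|t|\le1$,
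$$E\{\exp(te)\mid x\}=\exp\{b(\eta+t)-b(\eta)-tb'(\eta)\}\le\exp\{Ct^2(1+|\eta|)\}.$$
Taking $t=\pm(1+|\eta|)^{-1}$ shows that $E(|e|^q\mid x)\le C_q(1+|\eta|)^q$. This proves (a).

(b), (c) The upper bound in (b) follows from the Cauchy–Schwarz inequality. By Condition 1, the matrices $Exx^T$ and $E\tilde x_j\tilde x_j^T$ have eigenvalues bounded below. For a large constant $T$, the Cauchy–Schwarz inequality then gives
$$E\{xx^TI(|\eta|\le T)\}\succeq cI,\qquad E\{\tilde x_j\tilde x_j^TI(|x_j|\le T)\}\succeq cI.$$
On these events the argument of $b''$ is bounded, so $b''\ge c$. This proves the population bounds. By Hoeffding's inequality, the second bound holds with $\mathbb P_n$ and $c/2$ for all $j$, outside an event of probability at most $Cp\exp(-cn)=o(1)$. ∎

**Lemma 3.** *Let $k\ge1$, $h\in\mathbb R^k$, $\Gamma=\|h\|^2$ and $T\sim\chi^2_{k,\Gamma}$.*

*(a) The density of $\sqrt T$ is at most $2/\sqrt\pi$. For an absolute constant $C$ and all $\Delta\ge0$,*
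$$\sup_tP(t\le T\le t+\Delta)\le C\big(\Delta/\sqrt{k+\Gamma}\big)^{2/5}.$$

*(b) Let $\xi_1,\dots,\xi_n\in\mathbb R^k$ be independent and identically distributed, with mean zero, covariance $I$ and $\max_jE|\xi_{1j}|^3\le C$. If $k^3=o(n)$, then, uniformly in $h$,*
$$\sup_t\Big|P\Big(\big\|n^{-1/2}\textstyle\sum_i\xi_i+h\big\|\le t\Big)-P(\sqrt T\le t)\Big|\to0.$$

*Proof.* (a) The law of $T$ is a Poisson mixture of central chi-squared laws. So it suffices to bound the density $\phi(t)\propto t^{j-1}\exp(-t^2/2)$ for $j\ge1$. Beyond its mode $t_0=\sqrt{j-1}$, we have $(\log\phi)''\ge-2$. Hence
$$1\ge\phi(t_0)\int_0^\infty\exp(-s^2)\,ds=\phi(t_0)\sqrt\pi/2.$$

Write $\sigma^2=k+\Gamma$ and $\tau=\Delta/\sigma$. We may assume $0<\tau\le1$. Taking square roots maps an interval of length $\Delta$ to one of length at most $\sqrt\Delta$. The probability is therefore at most $C\sqrt{\tau\sigma}$.

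The part of the interval above $\sigma^2/2$ maps to length at most $\tau$. Also $ET=\sigma^2$ and $\mathrm{Var}(T)\le4\sigma^2$, so $P(T<\sigma^2/2)\le16/\sigma^2$. The probability is therefore also at most $C(\tau+\sigma^{-2})$. Use the first bound when $\sigma\le\tau^{-1/5}$, and the second otherwise.

(b) We use Lindeberg's replacement method. Fix a smooth nonincreasing function $\psi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\omega\le1$ and $t\ge\omega$, put
$$f(v)=\psi\{(\|v+h\|-t)/\omega\}.$$
This function is constant where $\|v+h\|\le\omega$. For $j\le3$, the $j$-th directional derivatives of the norm at $v+h$ are at most $C\|v+h\|^{1-j}$. So the third directional derivatives of $f$ are at most $C\omega^{-3}$, in every dimension.

Replace the $\xi_i$ by independent standard normal vectors, one at a time. The Taylor terms of order at most two have equal expectations, and both kinds of vector have third absolute moment at most $Ck^{3/2}$. The total change in $Ef$ is thus at most $C\omega^{-3}k^{3/2}/\sqrt n$.

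For $t\ge2\omega$, the indicator of $\{\|v+h\|\le t\}$ lies between the functions $f$ built from $t-\omega$ and from $t$. By the density bound in (a), the difference of probabilities is at most $C\omega+C\omega^{-3}k^{3/2}/\sqrt n$. Monotonicity and (a) extend this bound to $t<2\omega$. Let $n\to\infty$ and then $\omega\to0$. ∎

**Lemma 4.** *In the setting of Section S1.2, use the SCAD penalty and global minimizers, and let $\Lambda=\sqrt n\min(\lambda_1,\lambda_2)$. There is a constant $K$, not depending on $c_1,c_2$, with the following property. If $\Lambda\to\infty$ and*
$$\Lambda\ge K\big\{\sqrt{\log(w+1)}+\sqrt n\,\|\beta^*_{A\cup N}\|\big\},$$
*then, with high probability, $\hat\beta$ and $\hat\beta_0$ are the unpenalized maximum likelihood estimators on $S\setminus N$ and $B\setminus N$.*

*Proof.* Let $G$ be $S$ or $B$, and let $\bar\beta$ be the penalized fit on $G$. Since $\Lambda=o(R)$, Step 2 applies to $G^\circ=G\setminus N$. Let $\beta^\circ$ correspond to $u_{G^\circ}$. By (S2) and (S3),
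$$\nabla L(u_{G^\circ})=W-\pi_{G^\circ}+o_P(1)=P^\circ W+h^\circ+o_P(1)$$
in Euclidean norm. Here $P^\circ$ is a nonrandom orthogonal projection, and $\|h^\circ\|=\mathrm{dist}(0,V_{G^\circ})\le C\Lambda/K$. Multiplying by $J^{1/2}$, we find nonrandom unit vectors $v_j$ such that
$$g^\circ:=\max_{j\in N}n^{-1/2}|\partial_j\log L_n(\beta^\circ)|\le C\max_{j\in N}|v_j^TW|+C\Lambda/K+o_P(1).$$
The univariate Berry–Esseen theorem gives
$$P\Big(\max_{j\in N}|v_j^TW|>2\Lambda/K\Big)\le w\{\exp(-2\Lambda^2/K^2)+C/\sqrt n\}\to0.$$
So $g^\circ\le C\Lambda/K$ with high probability.

By Steps 2 and 3, the images of $\bar\beta$ and $\beta^\circ$ have norm $o_P(R)$. With high probability, both therefore lie in the ball where (S2) holds, and both fits pay the same constant penalty on $B\setminus N$. Put $t_j=\sqrt n|\bar\beta_j|$. The partial derivatives at $\beta^\circ$ vanish on $G^\circ$, so (S2) gives
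$$\log L_n(\bar\beta)-\log L_n(\beta^\circ)\le\sum_{j\in N}(g^\circ t_j-ct_j^2).$$
On the same scale, $\bar\beta$ pays an extra penalty of at least $\sum_{j\in N}\Lambda\min(t_j,\Lambda)$.

Choose $K$ so large that $g^\circ<\min(1,c)\Lambda$ with high probability. Then $g^\circ t-ct^2<\Lambda\min(t,\Lambda)$ for every $t>0$. Global optimality forces $\bar\beta_N=0$. The two penalties are now equal, and the uniqueness of $u_{G^\circ}$ gives $\bar\beta=\beta^\circ$. ∎
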